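\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Sc}{\mathcal S}
\newcommand{\CB}{C_{\mathbb B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\convw}{\rightsquigarrow}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}

\begin{document}

\title[A short proof for a functional portmanteau test]{A short proof of the
limit theorem for a portmanteau test in locally stationary functional time series}
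\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limit theorem for the portmanteau statistic of B\"ucher, Dette and Heinrichs
is derived from one dominated convergence argument and one cumulant bound. The
same two tools validate the bootstrap. The proof works under strictly weaker
assumptions than the original ones. This matters because the original cumulant
condition, as printed, admits only degenerate models, while a counterexample
shows that its obvious relaxation is insufficient.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Portmanteau tests look for serial correlation by aggregating the first few
empirical autocovariances. \cite{BDHb} developed such a test for random curves
whose distribution drifts slowly over time. Their main result, Theorem~3.1, gives
the limit of the test statistic under the null hypothesis and under alternatives.
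Their Theorem~3.4 justifies a multiplier bootstrap.

Both results are deduced there from limit theorems in \cite{BDHa}, the work
closest to this note. Those theorems are proved through basis expansions, an
approximation lemma and cumulant calculations for the coefficients. The general
plan is to treat projections by cumulants and the remainder by second moments. It
also appears in \cite{PT}, its first half is classical \citep{Bri}, and we keep
it. More recently, \cite{HR} obtained an invariance principle and a bootstrap in
Banach spaces by blocking and maximal inequalities. They require a representation
by independent innovations and entropy conditions, neither of which is assumed
here.

Our simplification concerns the second moments. We write the covariance operator
of the whole process as an integral over lag and rescaled time. Local
stationarity makes the integrand converge, and the cumulant bounds dominate it.
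This one observation yields the convergence of the covariance series, the
existence of the Gaussian limit, the limiting variance of every projection, and
the limit of the expected squared norm. It applies unchanged to the bootstrap. No
covariance is computed in coordinates and none has to be approximated at a rate.
Consequently, the two smoothness assumptions on cumulants and the weights in the
summability assumption can be dropped.

One of the original assumptions, (A3)(iv) below, needs care. As printed, it is
uniform over all positive and negative lags. We prove the theorem under this
assumption, but we also show that the assumption forces the stationary
approximations to vanish. If it is instead imposed lag by lag, or for
non-negative lags only, the asserted null limit is false in general. We therefore
carry out the proof under the lagwise assumption and add, for the limit laws
only, an identity between two traces. The identity holds under the printed
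assumptions, so the original theorem is included in full. It also holds under
exponential strong mixing, the setting for which those assumptions were designed.

Section~\ref{sec:math} fixes the notation and the assumptions,
Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} contains
the proofs.

\section{Mathematical Preliminaries}\label{sec:math}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner
product of $L^2([0,1]^d)$ and of finite products of such spaces, and
$(f\otimes g)(x,y)=f(x)g(y)$. The cumulant of random functions
$\xi_1,\dots,\xi_p$ is the kernel $\cum(\xi_1(x_1),\dots,\xi_p(x_p))$. For
centred $\xi,\zeta$, the kernel $\cov(\xi,\zeta)$ is identified with the operator
$f\mapsto\E[\xi\langle\zeta,f\rangle]$. Its Hilbert--Schmidt norm is the
$L^2$-norm of the kernel, and
\begin{equation}\label{eq:cs}
\tr\cov(\xi,\zeta)=\E\langle\xi,\zeta\rangle,\qquad
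\|\cov(\xi,\zeta)\|_{\tr}\le(\E\|\xi\|^2\,\E\|\zeta\|^2)^{1/2}.
\end{equation}
The trace norm $\|\cdot\|_{\tr}$ dominates both $\|\cdot\|_{\rm HS}$ and
$|\tr(\cdot)|$.

\subsection{Local stationarity and serial correlation}

Let $(X_{t,T})_{t\in\Z}$, $T\in\N$, be centred time series in $L^2([0,1])$. The
array is \emph{locally stationary of order four} if there are strictly stationary
series $(X_t^{(u)})_{t\in\Z}$, $u\in[0,1]$, with
\[
\|X_{t,T}-X_t^{(u)}\|\le\big(|t/T-u|+1/T\big)P_{t,T}^{(u)},\qquad 1\le t\le T,
\]
where the variables $P^{(u)}_{t,T}$ have uniformly bounded fourth moments. The
$X_t^{(u)}$ are then centred too. Suppressing $T$, put
\[
Y_{t,h}=X_{t,T}\otimes X_{t+h,T},\qquad
Y_{t,h}^{(u)}=X_t^{(u)}\otimes X_{t+h}^{(u)},\qquad
\mu_h(u)=\E Y_{0,h}^{(u)}.
\]
The null hypotheses are
\[
H_0^{(h)}:\ \mu_h(u)=0\text{ for all }u\in[0,1],\qquad
\bar H_0^{(H)}=H_0^{(1)}\cap\dots\cap H_0^{(H)}.
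\]

\subsection{Regularity conditions}

The first set of assumptions is that of \cite{BDHb}.

\begin{condition}[Original assumptions]\label{cond:orig}\leavevmode
\begin{enumerate}
\item[(A1)] The array is centred and locally stationary of order four.
\item[(A2)] For each $k\in\N$, the moments $\E\|X_{t,T}\|^k$ and
$\E\|X_0^{(u)}\|^k$ are bounded in $t,T,u$.
\item[(A3)] For each $j\in\N$ there is $D_j<\infty$ such that, for all $T$ and $t_j$,
\begin{equation}\label{eq:sum}
\sum_{t_1,\dots,t_{j-1}\in\Z}\|\cum(X_{t_1,T},\dots,X_{t_j,T})\|\le D_j.
\end{equation}
For $k=2,3,4$ there are functions $\eta_k$ on $\Z^{k-1}$ with
$\sum_s(1+|s_1|+\dots+|s_{k-1}|)\eta_k(s)<\infty$ for which the following bounds
hold. In them, $1\le t_i\le T$, $s=(t_2-t_1,\dots,t_k-t_1)$, $u_i,v\in[0,1]$, and
each $\xi_i$ is either $X_{t_i,T}$ or $X_{t_i}^{(u_i)}$.
\begin{enumerate}
\item[(i)] $\|\cum(X_{t_1,T}-X_{t_1}^{(t_1/T)},\xi_2,\dots,\xi_k)\|\le\eta_k(s)/T$.
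\item[(ii)] $\|\cum(X_{t_1}^{(u_1)}-X_{t_1}^{(v)},\xi_2,\dots,\xi_k)\|\le|u_1-v|\,\eta_k(s)$.
\item[(iii)] $\|\cum(X_{t_1,T},\dots,X_{t_k,T})\|\le\eta_k(s)$.
\item[(iv)] $\int_{[0,1]^2}|\cov(\zeta_1(\tau),\zeta_2(\tau))|\diff\tau\le\eta_2(t_2-t_1)$
for all $h_1,h_2\in\Z$, where each $\zeta_i(\tau_1,\tau_2)$ is either
$X_{t_i,T}(\tau_1)$ or $Y_{t_i,h_i}(\tau_1,\tau_2)$.
\end{enumerate}
\end{enumerate}
\end{condition}

The main argument uses only the following part of Condition~\ref{cond:orig}.

\begin{condition}[Lagwise assumptions]\label{cond:lag}
(A1), (A2) and \eqref{eq:sum} hold, and (iii) holds for $k=2,4$ with summable
$\eta_k$. For each $h\in\N$ there is a summable function $\theta_h$ on $\Z$ with
\begin{equation}\label{eq:theta}
|\tr\cov(Y_{s,h},Y_{t,h})|
=\Big|\int_{[0,1]^2}\cov(Y_{s,h}(\tau),Y_{t,h}(\tau))\diff\tau\Big|
\le\theta_h(t-s),\qquad 1\le s,t\le T-h.
\end{equation}
\end{condition}

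\section{Limit theory for the portmanteau test}\label{sec:main}

\subsection{The test statistic and its limit}

Fix $H\in\N$ and let $\Hc=L^2([0,1]^3)^H$. For $1\le h\le H$, define elements of
$L^2([0,1]^3)$ by
\[
M_h(u,\cdot)=\int_0^u\mu_h(w)\diff w,\qquad
\hat M_{h,T}(u,\cdot)=\frac1T\sum_{t=1}^{\lfloor uT\rfloor\wedge(T-h)}Y_{t,h},
\]
and let $B_T=\sqrt T(\hat M_{h,T}-M_h)_{h=1}^H$. The test statistics are
\[
\Sc_{h,T}=\sqrt T\|\hat M_{h,T}\|,\qquad \bar\Sc_{H,T}=\max_{h\le H}\Sc_{h,T}.
\]
For $k\in\Z$, let $\Gamma_k$ be the operator on $\Hc$ whose $(h,h')$ entry has the
kernel
\[
((u,\tau),(v,\varphi))\mapsto\int_0^{u\wedge v}
\cov\big(Y_{0,h}^{(w)}(\tau),Y_{k,h'}^{(w)}(\varphi)\big)\diff w,
\qquad\tau,\varphi\in[0,1]^2.
\]
The limiting covariance operator in \cite{BDHb} is $\CB=\sum_{k\in\Z}\Gamma_k$.
The identity mentioned in the introduction says that its trace can be taken term
by term:
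\begin{equation}\label{eq:T}
\tr\CB=\sum_{k\in\Z}\tr\Gamma_k.
\end{equation}

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond:orig} or, more generally, Condition~\ref{cond:lag} and
\eqref{eq:T}. Then the following holds as $T\to\infty$.
\begin{enumerate}
\item[(a)] The series $\sum_k\Gamma_k$ converges absolutely in Hilbert--Schmidt
norm, so the series of kernels converges in $L^2$ and almost everywhere. Its sum
$\CB$ is the covariance operator of a centred Gaussian variable
$\tilde B=(\tilde B_1,\dots,\tilde B_H)$ in $\Hc$.
\item[(b)] In probability, $T^{-1/2}\Sc_{h,T}\to\|M_h\|$. Moreover,
$\Sc_{h,T}\to\infty$ if $H_0^{(h)}$ fails, and $\bar\Sc_{H,T}\to\infty$ if
$\bar H_0^{(H)}$ fails.
\item[(c)] $B_T\convw\tilde B$ in $\Hc$. In particular,
\[
\Sc_{h,T}\convw\|\tilde B_h\|\ \text{ under }H_0^{(h)},\qquad
\bar\Sc_{H,T}\convw\max_{h\le H}\|\tilde B_h\|\ \text{ under }\bar H_0^{(H)}.
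\]
\end{enumerate}
Parts (a) and (b) hold under Condition~\ref{cond:lag} alone.
\end{theorem}

Since $H$ is arbitrary, this contains every assertion of Theorem~3.1 in
\cite{BDHb}.

\subsection{The role of the trace identity}

Clearly \eqref{eq:T} holds if $\sum_k\|\Gamma_k\|_{\tr}<\infty$, the type of
assumption that \cite{PT} use for tightness. Here are two further cases.

\begin{proposition}\label{prop:trace}\leavevmode
\begin{enumerate}
\item[(a)] Condition~\ref{cond:orig} implies \eqref{eq:T}. In fact, it implies
that $X_0^{(u)}=0$ almost surely for each $u$.
\item[(b)] Assume Condition~\ref{cond:lag}. If the strong mixing coefficients of
each $(X_t^{(u)})_{t\in\Z}$ are at most $\alpha(k)$, where
$\sum_k\alpha(k)^{1/2}<\infty$, then \eqref{eq:T} holds.
\end{enumerate}
\end{proposition}

Under Condition~\ref{cond:orig}, part (a) alone settles the theorem: it gives
$M_h=0$, $\Gamma_k=0$ and $\E\|\hat M_{h,T}\|=O(T^{-2})$. The statistical content
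thus lies in the more general case. That case includes, for example, independent
Brownian motions multiplied by a Lipschitz function of $t/T$. The degeneracy comes
from large negative lags in (iv), but excluding them does not make \eqref{eq:T}
dispensable.

\begin{proposition}\label{prop:counter}
There is a stationary, serially uncorrelated series $X_{t,T}=X_t^{(u)}=X_t$ with
the following properties. For every integer $h_0\ge0$ it satisfies
Condition~\ref{cond:orig} with (iv) restricted to $h_1,h_2\ge-h_0$, where $\eta_2$
may depend on $h_0$. Yet $\Sc_{1,T}$ does not converge weakly to $\|\tilde B_1\|$.
\end{proposition}

The example spreads a fixed amount of variance over more and more directions. This
is a familiar obstacle to weak convergence in Hilbert spaces; see \cite{BBCP}, and
\cite{GV} for a different counterexample to the central limit theorem.

\subsection{Bootstrap approximations}

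Let $m=m_T$ and $n=n_T$ lie in $\{1,\dots,T\}$, and let $R_i^{(l)}$, $i,l\in\N$, be
independent standard normal variables, independent of the data. Write
$\hat\mu_{t,h}$ for the average of the $Y_{s,h}$ with $1\le s\le T-h$ and
$|s-t|\le n$. The $l$th bootstrap replicate $\hat B_T^{(l)}\in\Hc$ has components
\[
\hat B_{h,T}^{(l)}(u,\cdot)=\frac1{\sqrt{mT}}\sum_{i=1}^{\lfloor uT\rfloor\wedge(T-h)}
R_i^{(l)}\sum_{t=i}^{(i+m-1)\wedge(T-h)}(Y_{t,h}-\hat\mu_{t,h}).
\]
The next result corresponds to Theorem~3.4 in \cite{BDHb}.

\begin{theorem}\label{thm:boot}
Under the assumptions of Theorem~\ref{thm:main}, let $m\to\infty$ and $m=o(T)$.
Suppose that either (i) $m=o(n)$ and $mn^2=o(T^2)$, or (ii) $n=T$ and
$\mu_1,\dots,\mu_H$ are constant. Then, for each $K\in\N$,
\[
(B_T,\hat B_T^{(1)},\dots,\hat B_T^{(K)})\convw(\tilde B,\tilde B^{(1)},\dots,\tilde B^{(K)}),
\]
where the $K+1$ entries of the limit are independent and identically distributed.
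\end{theorem}

\section{Proofs}\label{sec:proofs}

Constants $C$ may depend on $H$, on the order of a cumulant and on a fixed test
function, but not on $T$ or on time arguments. Let $a_w(u)=\mathbf 1(u\ge w)$ for
$u\in[0,1]$. Define $V_t=(V_{t,h})_{h=1}^H$ by $V_{t,h}=Y_{t,h}-\E Y_{t,h}$ for
$1\le t\le T-h$ and $V_{t,h}=0$ otherwise, and let
$V_t^{(w)}=(Y_{t,h}^{(w)}-\mu_h(w))_{h=1}^H$. Then
\[
Z_T:=B_T-\E B_T=\frac1{\sqrt T}\sum_{t=1}^Ta_{t/T}\otimes V_t,
\]
and, because $a_w(u)a_w(v)=\mathbf 1(w\le u\wedge v)$,
\[
\Gamma_k=\int_0^1\gamma_k(w)\diff w,\qquad
\gamma_k(w)=\cov(a_w\otimes V_0^{(w)},a_w\otimes V_k^{(w)}).
\]

We use the \emph{product formula} of \cite{LS}; see \citet[Theorem~2.3.2]{Bri}.
For a table of random variables, the joint cumulant of the row products equals
$\sum_\pi\prod_{b\in\pi}\cum(b)$. Here $\pi$ runs through the indecomposable
partitions of the table, that is, those for which the rows cannot be split into
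two non-empty groups with no block meeting both. Interchanges of cumulants and
integrals are justified by (A2) and Fubini's theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We assume Condition~\ref{cond:lag}. Identity \eqref{eq:T} enters only in Step~4.
Under Condition~\ref{cond:orig} it is supplied by
Proposition~\ref{prop:trace}(a), which is proved independently below.

\emph{Step 1: the mean.} Write
$x\otimes y-x'\otimes y'=(x-x')\otimes y+x'\otimes(y-y')$. By (A1), (A2) and the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:loc}
\big(\E\|Y_{t,h}-Y_{t,h}^{(w)}\|^2\big)^{1/2}\le C(|t/T-w|+1/T),\qquad1\le t\le T-h.
\end{equation}
The same bound follows for $\|\E Y_{t,h}-\mu_h(w)\|$. Using it at $w$ and $w'$ and
letting $t/T\to w$, $T\to\infty$, shows that $\mu_h$ is Lipschitz continuous.
Hence $H_0^{(h)}$ is equivalent to $M_h=0$. Furthermore,
$\E\hat M_{h,T}(u,\cdot)$ is the integral of $w\mapsto\E Y_{\lceil wT\rceil,h}$ over
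$[0,u]$ less an interval of length at most $h/T$, and this integrand is within
$C/T$ of $\mu_h(w)$. Thus
\begin{equation}\label{eq:bias}
\|B_T-Z_T\|=\|\E B_T\|\le CT^{-1/2}.
\end{equation}

\emph{Step 2: the covariance.} With $t=\lceil wT\rceil$, we have exactly
\begin{equation}\label{eq:int}
\cov(Z_T,Z_T)=\sum_{k\in\Z}\int_0^1\cov(a_{t/T}\otimes V_t,\,a_{(t+k)/T}\otimes V_{t+k})\diff w.
\end{equation}
Operators of the form $\gamma=\cov(a_x\otimes V_t,a_y\otimes V_{t+k})$ are
uniformly bounded in trace norm by \eqref{eq:cs}, and have two further properties.
\begin{enumerate}
\item[(P1)] If $k$ is fixed, $T\to\infty$ and $x,y,t/T\to w\in(0,1)$, then
$\|\gamma-\gamma_k(w)\|_{\tr}\to0$.
\item[(P2)] $\|\gamma\|_{\rm HS}+|\tr\gamma|\le\eta(k)$ for a summable $\eta$ that
does not depend on $x,y,t,T$.
\end{enumerate}
For (P1), stationarity gives
$\gamma_k(w)=\cov(a_w\otimes V_t^{(w)},a_w\otimes V_{t+k}^{(w)})$. Now apply
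\eqref{eq:cs}, \eqref{eq:loc} and $\|a_x-a_w\|^2\le|x-w|$. For (P2),
\eqref{eq:theta} gives $|\tr\gamma|\le\sum_{h\le H}\theta_h(k)$, while the product
formula and (iii) give
\[
\|\gamma\|_{\rm HS}\le\sum_{h,h'\le H}\big\{\eta_4(h,k,k+h')+\eta_2(k)\eta_2(k+h'-h)
+\eta_2(k+h')\eta_2(k-h)\big\}.
\]
By (P1), $\gamma_k$ is a bounded pointwise limit of step functions in trace norm.
So $\Gamma_k$ is of trace class, with $\tr\Gamma_k=\int_0^1\tr\gamma_k(w)\diff w$,
and it inherits the bound (P2). Dominated convergence in \eqref{eq:int} yields
\begin{equation}\label{eq:second}
\|\cov(Z_T,Z_T)-\CB\|_{\rm HS}\to0,\qquad
\E\|Z_T\|^2\to\kappa:=\sum_{k\in\Z}\tr\Gamma_k.
\end{equation}
Thus $\CB$ is self-adjoint and non-negative, and $\tr\CB\le\kappa<\infty$ by
Fatou's lemma. Every such operator is a Gaussian covariance, which proves (a). By
\eqref{eq:bias} and \eqref{eq:second}, $\E\|\hat M_{h,T}-M_h\|^2=O(1/T)$. Since
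$M_h\ne0$ when $H_0^{(h)}$ fails, (b) follows.

\emph{Step 3: higher cumulants.} For $p\ge2$, let
$\beta(t_1,\dots,t_p)=\sum_{h_1,\dots,h_p\le H}\|\cum(V_{t_1,h_1},\dots,V_{t_p,h_p})\|$.
We claim that
\begin{equation}\label{eq:beta}
\sum_{t_2,\dots,t_p}\beta(t_1,\dots,t_p)\le C.
\end{equation}
Fix $h_1,\dots,h_p$ and apply the product formula to the table with rows
$(X_{t_i,T},X_{t_i+h_i,T})$. Each entry has its own argument in $[0,1]$, so the term
belonging to $\pi$ has norm $\prod_{b\in\pi}\|\cum(b)\|$. As $\pi$ is
indecomposable, its blocks can be listed as $b_1,\dots,b_q$ so that each meets an
\emph{old} row, meaning row~1 or a row met by an earlier block. For
$j=q,q-1,\dots,1$ in turn, sum over the times $t_i$ of the other rows met by $b_j$.
These times do not occur in $b_1,\dots,b_{j-1}$, and an entry of $b_j$ in an old row
stays fixed. By \eqref{eq:sum} and the symmetry of cumulants, this summation
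contributes a factor of at most $D_{|b_j|}$. There are finitely many choices of
$\pi$ and of the lags, so \eqref{eq:beta} follows.

For $f\in\Hc$ we have $\langle a_w\otimes V_t,f\rangle=\langle V_t,f_w\rangle$, where
$f_w=\int_w^1f(u,\cdot)\diff u$ has norm at most $\|f\|$. Therefore
\begin{equation}\label{eq:proj}
\big|\cum(\langle a_{w_1}\otimes V_{t_1},f\rangle,\dots,\langle a_{w_p}\otimes V_{t_p},f\rangle)\big|
\le\|f\|^p\beta(t_1,\dots,t_p).
\end{equation}
The $p$th cumulant of $\langle Z_T,f\rangle$ is thus $O(T^{1-p/2})$, which tends to
zero for $p\ge3$. The mean is zero and the variance tends to
$\langle\CB f,f\rangle$. By the method of moments,
$\langle Z_T,f\rangle\convw\langle\tilde B,f\rangle$.

\emph{Step 4: conclusion.} By \eqref{eq:second} and \eqref{eq:T},
$\E\|Z_T\|^2\to\E\|\tilde B\|^2$. Lemma~\ref{lem:rr} below gives
$Z_T\convw\tilde B$, and \eqref{eq:bias} gives $B_T\convw\tilde B$. Under
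$H_0^{(h)}$, the statistic $\Sc_{h,T}$ is the norm of the $h$th component of $B_T$,
so the continuous mapping theorem completes (c).
\end{proof}

The lemma is a standard analogue of the Radon--Riesz theorem. \cite{CH} obtain
tightness by the same kind of argument.

\begin{lemma}\label{lem:rr}
Let $\xi_T,\xi$ be random elements of a separable Hilbert space. If
$\langle\xi_T,f\rangle\convw\langle\xi,f\rangle$ for all $f$ and
$\E\|\xi_T\|^2\to\E\|\xi\|^2<\infty$, then $\xi_T\convw\xi$.
\end{lemma}

\begin{proof}
Given $\delta>0$, choose an orthogonal projection $\Pi$ of finite rank with
$\E\|\xi-\Pi\xi\|^2\le\delta^2$. By the Cram\'er--Wold device,
$\Pi\xi_T\convw\Pi\xi$, whence $\liminf\E\|\Pi\xi_T\|^2\ge\E\|\Pi\xi\|^2$. By
Pythagoras, $\limsup\E\|\xi_T-\Pi\xi_T\|^2\le\delta^2$. So
$\limsup|\E g(\xi_T)-\E g(\xi)|\le2\delta$ for every bounded $1$-Lipschitz
function $g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
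(a) Apply (iv) to $Y_{t,k}$ and $Y_{t+k,-k}$, where $1\le t<t+k\le T$. Their inner
product is $\langle X_{t,T},X_{t+k,T}\rangle^2$, and by (iii) their means have norm
at most $\eta_2(k)$. Hence
\[
\E\langle X_{t,T},X_{t+k,T}\rangle^2\le\eta_2(k)+\eta_2(k)^2.
\]
Let $T\to\infty$ and $t/T\to u$. By (A1) and (A2), the same bound holds for
$\E\langle X_0^{(u)},X_k^{(u)}\rangle^2$, which therefore vanishes as $k\to\infty$.
By stationarity and Jensen's inequality,
\[
\|\E Y_{0,0}^{(u)}\|^2\le\E\Big\|\frac1N\sum_{t=1}^NY_{t,0}^{(u)}\Big\|^2
=\frac1{N^2}\sum_{s,t=1}^N\E\langle X_s^{(u)},X_t^{(u)}\rangle^2\to0\qquad(N\to\infty).
\]
So $\E[X_0^{(u)}\otimes X_0^{(u)}]=0$, that is, $X_0^{(u)}=0$ almost surely. Both
sides of \eqref{eq:T} are then zero.

(b) Let $\Pi_N$ be orthogonal projections of finite rank increasing to the identity
of $\Hc$. By Theorem~\ref{thm:main}(a), $\tr(\Pi_N\CB)=\sum_k\tr(\Pi_N\Gamma_k)$.
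For centred Hilbert space valued $\xi,\zeta$ whose $\sigma$-fields have strong
mixing coefficient $\alpha$, Lemma~2.2 of \cite{DP} gives
$|\E\langle\xi,\zeta\rangle|\le15\,\alpha^{1/2}(\E\|\xi\|^4\,\E\|\zeta\|^4)^{1/4}$.
Taking $\xi=\Pi_N(a_w\otimes V_0^{(w)})$ and $\zeta=a_w\otimes V_k^{(w)}$, we get
$|\tr(\Pi_N\Gamma_k)|\le C\alpha(|k|-H)^{1/2}$ for $|k|>H$ and all $N$. Let
$N\to\infty$ and use dominated convergence.
\end{proof}

The proof of the main theorem is now complete. It remains to treat the bootstrap
and the counterexample.

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Let $I_i=\{i,\dots,i+m-1\}$. Replacing $\hat\mu_{t,h}$ by $\E Y_{t,h}$ turns
$\hat B_T^{(l)}$ into
\[
Z_T^{(l)}=\frac1{\sqrt T}\sum_{i=1}^TR_i^{(l)}U_i,\qquad
U_i=\frac1{\sqrt m}\sum_{t\in I_i}a_{i/T}\otimes V_t.
\]
The average $\hat\mu_{t,h}$ has at least $n\wedge(T-h)$ terms, so
$\E\|\hat\mu_{t,h}-\E\hat\mu_{t,h}\|^2\le C/n$ by \eqref{eq:theta}. By Step~1,
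$\|\E\hat\mu_{t,h}-\E Y_{t,h}\|$ is at most $Cn/T$ in case (i) and at most $C/T$ in
case (ii). The multipliers are orthonormal and independent of the data, so in both
cases
\[
\E\|\hat B_T^{(l)}-Z_T^{(l)}\|^2\le Hm\max_{t,h}\E\|\hat\mu_{t,h}-\E Y_{t,h}\|^2\to0.
\]
It thus suffices to consider $(Z_T,Z_T^{(1)},\dots,Z_T^{(K)})$. With
$i=\lceil wT\rceil$,
\[
\cov(Z_T^{(l)},Z_T^{(l)})=\sum_{k\in\Z}\int_0^1\frac1m\sum_{t:\ t,t+k\in I_i}
\cov(a_{i/T}\otimes V_t,a_{i/T}\otimes V_{t+k})\diff w.
\]
The inner sum has $(m-|k|)_+$ terms, each with $|t/T-w|\le m/T$. By (P1), (P2) and
dominated convergence, \eqref{eq:second} holds for $Z_T^{(l)}$ as well.

Given the data, $\langle Z_T^{(l)},f\rangle$ is centred normal with variance
$s_T(f)=T^{-1}\sum_iA_i^2$, where $A_i=\langle U_i,f\rangle$. We have just shown that
$\E s_T(f)\to\langle\CB f,f\rangle$. Each time point lies in at most $m$ of the sets
$I_j$, so \eqref{eq:beta} and \eqref{eq:proj} give
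\[
|\cov(A_i,A_j)|\le C,\qquad\sum_j|\cov(A_i,A_j)|\le Cm,\qquad
\sum_j|\cum(A_i,A_i,A_j,A_j)|\le C.
\]
Hence
\[
\var s_T(f)=\frac1{T^2}\sum_{i,j}\big\{\cum(A_i,A_i,A_j,A_j)+2\cov(A_i,A_j)^2\big\}=O(m/T),
\]
and $s_T(f)\to\langle\CB f,f\rangle$ in probability. Conditioning on the data and
using Step~3, we obtain, for $f_0,\dots,f_K\in\Hc$,
\[
\E\,e^{\mathrm i\langle Z_T,f_0\rangle+\mathrm i\sum_{l=1}^K\langle Z_T^{(l)},f_l\rangle}
=\E\,e^{\mathrm i\langle Z_T,f_0\rangle-\frac12\sum_{l=1}^Ks_T(f_l)}
\to e^{-\frac12\sum_{l=0}^K\langle\CB f_l,f_l\rangle}.
\]
The expected squared norm of the vector tends to $(K+1)\kappa$, which equals
$(K+1)\tr\CB$ by \eqref{eq:T}. Apply Lemma~\ref{lem:rr} in $\Hc^{K+1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
\emph{Construction.} Let $W_{j,t}$, $j\ge0$, $t\in\Z$, be independent step
functions, where $W_{j,t}$ takes independent standard normal values on the $4^j$
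equal subintervals of $[0,1]$. Its covariance kernel $\chi_j$ satisfies
$\chi_j(\tau,\tau)=1$ and $\|\chi_j\|=2^{-j}$. With $L$ the backshift in $t$, put
\[
G_t=\sum_{j\ge0}\frac{1-L}2\Big(\frac{1+L}2\Big)^jW_{j,t}.
\]
The $j$th summand has autocovariance kernels $g_j(k)\chi_j$, where
\[
g_j(k)=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm ik\lambda}\sin^2(\lambda/2)\cos^{2j}(\lambda/2)\diff\lambda.
\]
We have $|g_j(k)|\le1$, and $g_j(k)=0$ for $|k|>j+1$. Summing the geometric series
gives $\sum_jg_j(k)=\mathbf 1(k=0)$, and Fourier inversion at $\lambda=0$ gives
$\sum_kg_j(k)=0$. So the series for $G_t$ converges in mean square, pointwise and in
$L^2([0,1])$. It defines a stationary Gaussian sequence whose autocovariance kernels
$\rho_k=\sum_jg_j(k)\chi_j$ satisfy
\begin{equation}\label{eq:rho}
\|\rho_k\|\le4\cdot2^{-|k|},\qquad\rho_k(\tau,\tau)=\mathbf 1(k=0),\qquad
\sum_k\rho_k=0\ \text{ in }L^2([0,1]^2).
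\end{equation}
Let $\eps_t$ be independent uniform signs, independent of $G$, and set
\[
X_t(\tau)=\eps_t+\eps_{t-1}G_t(\tau).
\]
The conditional mean $\E[Y_{t,h}(\tau_1,\tau_2)\mid G]$ equals
$G_t(\tau_1)$, $1+G_t(\tau_1)G_t(\tau_2)$ and $G_{t+1}(\tau_2)$ for $h=-1,0,1$,
respectively, and is zero for all other $h$. Also $\E[X_t\mid G]=0$. In particular,
$X$ is centred and serially uncorrelated.

\emph{The assumptions.} (A1), (A2), (i) and (ii) are immediate. Expand
$\cum(X_{t_1},\dots,X_{t_p})$ by multilinearity and the product formula. A block
with non-zero cumulant is of one of two kinds. Either it consists of copies of one
sign, and joins rows whose times differ by at most one. Or it is a pair
$G_{t_a},G_{t_b}$, and has norm at most $4\cdot2^{-|t_a-t_b|}$. Since the blocks
connect all rows,
\[
\|\cum(X_{t_1},\dots,X_{t_p})\|\le C\,2^{-(\max_it_i-\min_it_i)}.
\]
This gives \eqref{eq:sum} and (iii).

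In (iv), let $h_1,h_2\ge-h_0$ and, by symmetry, $k=t_2-t_1\ge0$. The integral is
bounded uniformly by (A2), so we may assume $k\ge h_0+2$. Each term of
$\zeta_1-\E[\zeta_1\mid G]$ is odd in $\eps_{t_1-1}$ or in $\eps_{t_1}$, and neither
sign occurs in $\zeta_2$. Therefore, for all $\tau,\varphi\in[0,1]^2$,
\begin{equation}\label{eq:cond}
\cov(\zeta_1(\tau),\zeta_2(\varphi))=\cov\big(\E[\zeta_1(\tau)\mid G],\E[\zeta_2(\varphi)\mid G]\big).
\end{equation}
For $\varphi=\tau$, Gaussianity and \eqref{eq:rho} show that the right-hand side is
$0$, $\rho_k(\tau_1,\tau_2)^2$ or $\rho_{k\pm1}(\tau_1,\tau_2)$. Its absolute
integral is at most $C2^{-k}$, as required.

\emph{Failure of the limit law.} Take $H=1$. Define $\Gamma_k'$ like $\Gamma_k$, but
with $G_{t+1}(\tau_2)$ in place of $Y_{t,1}(\tau_1,\tau_2)$. Its kernel is
$(u\wedge v)\rho_k(\tau_2,\varphi_2)$. By \eqref{eq:rho}, $\sum_k\Gamma_k'=0$, whereas
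$\tr\Gamma_k'=\frac12\E\langle G_0,G_k\rangle=\frac12\mathbf 1(k=0)$. By
\eqref{eq:cond}, $\Gamma_k=\Gamma_k'$ for $|k|\ge2$. Hence
$\CB=\sum_{|k|\le1}(\Gamma_k-\Gamma_k')$ has trace $\kappa-\frac12$. Since
$\Sc_{1,T}=\|Z_T\|$, \eqref{eq:second} gives
\begin{equation}\label{eq:defect}
\E\Sc_{1,T}^2\to\E\|\tilde B_1\|^2+\tfrac12.
\end{equation}
Finally,
\[
Y_{t,1}(\tau)=G_{t+1}(\tau_2)+\eps_t\eps_{t+1}+\eps_{t-1}\eps_{t+1}G_t(\tau_1)
+\eps_{t-1}\eps_tG_t(\tau_1)G_{t+1}(\tau_2).
\]
For each of the four terms, the sum over $1\le t\le N$ has fourth moment at most
$CN^2$, uniformly in $\tau$. For the first term this holds because
$(G_t(\tau_2))_t$ is i.i.d.\ standard normal. For the others it is Khintchine's
inequality given $G$, since each sequence of sign products is again i.i.d.\ uniform.
Thus $\E\Sc_{1,T}^4\le\sup_{u,\tau}\E Z_T(u,\tau)^4\le C$, and $\Sc_{1,T}^2$ is
uniformly integrable. Weak convergence of $\Sc_{1,T}$ to $\|\tilde B_1\|$ would
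therefore contradict \eqref{eq:defect}.
\end{proof}

\end{document}
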